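# A short proof of overfitting for gradient penalties on fine grids

Claude

*Autonomous unpublished manuscript*

**Abstract**

Least squares fitting with a gradient penalty degenerates when the data are fixed and the mesh size $h$ tends to zero. Garcke and Hegland showed that in dimension $d\ge3$ the residuals in the data points are $\mathcal O(h^{d-2})$, while the fit flattens to a constant elsewhere. We obtain their residual estimate, with explicit constants, by inserting suitable test functions into the Galerkin equations and applying the Cauchy–Schwarz inequality. The rate requires neither a discrete Sobolev inequality nor an estimate for a discrete Green's function. For $d=2$ the same proof gives the bound they conjectured for the minimal value of the functional. We also show that the rates are sharp, which corrects the exponent stated for the residuals in two dimensions.

**AMS subject classification:** 62G08, 65D10, 65N30

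**Key words:** regression, regularisation, gradient penalty, overfitting, finite elements

## 1 Introduction

In this paper we consider the reconstruction of a function of $d$ variables from values $y_i$ given at $m$ points $x_i$. The reconstruction minimises, over a finite element space, the mean squared error plus a multiple of the squared norm of the gradient. For $d\ge2$ this penalty does not control point values. On a fine grid the data can therefore be matched by narrow spikes at almost no cost.

Garcke and Hegland [3] quantified this effect. Their main theoretical result is that for $d\ge3$ the residuals decay like $h^{d-2}$ (Proposition 3 of [3]). It is complemented by the same rate for the functional (Proposition 4) and by the flattening of the fit between the data points (Proposition 5). Their proof of the residual estimate goes from the representer theorem to a saddle point system for the kernel coefficients, which is then analysed by elimination. The diagonal of the kernel is estimated through the tightness of a discrete Sobolev inequality and a comparison of two kernels. To extract a rate one further needs the off-diagonal kernel values to be bounded in $h$, for which they refer to a related two-dimensional result. We know of no other proof of this estimate.

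Spikes of small energy are a familiar device. They appear in the proof of Proposition 4 of [3] and, with a logarithmic profile for $d=2$, in the work of Nadler, Srebro and Zhou [6] on graph Laplacians. Calder, Slepčev and Thorpe [2] study the corresponding degeneracy on random graphs, and bound the squared residuals of soft constraints by the value of the functional [2, Remark 2.6]. In our setting that step gives only the order $h^{(d-2)/2}$.

Our observation is that the spikes can be used twice. Interpolating the *data* with them bounds the energy. Interpolating the *residuals* with them gives a test function for the Galerkin equations, and this supplies the missing half of the exponent. The resulting bound involves no kernel at all. One more test function yields the precise inequality of [3].

Section 2 sets up the problem and constructs the spikes. Section 3 proves the overfitting result. Section 4, which is not needed for that proof, explains the two places where our formulation differs from [3]. The residual rate $|\log h|^{-2}$ stated there for $d=2$ is false, the true rate being $|\log h|^{-1}$. Also, the constant approached between the data points must be allowed to depend on $h$, as it does in the proof given in [3].

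## 2 Regularised regression on regular grids

In this section we state the Galerkin equations and construct the functions which will be inserted into them.

### 2.1 The discrete problem

Let $\Omega=[0,1]^d$ with $d\ge2$. Let $x_1,\dots,x_m\in\Omega$ be distinct points, $m\ge2$, and let $y\in\mathbb R^m$ and $\lambda>0$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $L^2(\Omega)$, $\bar v=\int_\Omega v\,dx$ for the mean of a function, and $|\cdot|_p$ for the $p$-norm of a vector. The constants $c_d,C_d>0$ depend only on $d$ and may change from line to line. We put

$$\delta=\min_{i\ne j}|x_i-x_j|_\infty,\qquad \bar y=\frac1m\sum_{i=1}^m y_i,\qquad \sigma=\Big(\sum_{i=1}^m(y_i-\bar y)^2\Big)^{1/2}\le\sqrt m\,|y|_\infty .$$

For $h=1/n$, $n=2,3,\dots$, let $V_h$ be the space of continuous piecewise multilinear functions on the uniform grid of mesh size $h$. The fit $f_h$ is the minimiser in $V_h$ of

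$$R(f)=\frac1m\sum_{i=1}^m\big(f(x_i)-y_i\big)^2+\lambda\|\nabla f\|^2 .$$

It exists and is unique, since the quadratic part of $R$ is positive definite. The derivative of $R$ vanishes at $f_h$, so the residuals $r_i=y_i-f_h(x_i)$ satisfy the Galerkin equations

$$\sum_{i=1}^m r_i\,v(x_i)=m\lambda\,\langle\nabla f_h,\nabla v\rangle,\qquad v\in V_h. \tag{1}$$

The choice $v=1$ shows that $\sum_i r_i=0$.

### 2.2 Spikes

The width and the energy of a spike will be bounded by

$$\rho_h=\begin{cases}2h,& d\ge3,\\ 2\sqrt h,& d=2,\end{cases}\qquad\qquad \gamma_h=\begin{cases}d\,3^d\,h^{d-2},& d\ge3,\\ 32/|\log h|,& d=2.\end{cases}$$

For $d\ge3$ the construction below is that of [3]. For $d=2$ it is a grid version of the logarithmic profile in [6], well known from proofs of the recurrence of the planar lattice, see [5].

**Lemma 1.** *For each $i$ there is a function $b_i\in V_h$ with $0\le b_i\le1$ such that*

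$$b_i(x_i)=1,\qquad b_i(x)=0\ \text{ if }|x-x_i|_\infty\ge\rho_h,\qquad \|\nabla b_i\|^2\le\gamma_h .$$

*Proof.* On a cell, each partial derivative of a multilinear function $v$ is a convex combination of difference quotients along edges. If the vertex values differ by at most $s$, the cell therefore contributes at most $d\,s^2h^{d-2}$ to $\|\nabla v\|^2$. Let $Q$ be a closed cell containing $x_i$.

For $d\ge3$ let $b_i$ be one at the vertices of $Q$ and zero at all other grid points. Only $Q$ and its neighbours contribute, and these are at most $3^d$ cells.

For $d=2$ let $J=\lfloor h^{-1/2}\rfloor$ and $H_j=\sum_{l=1}^j 1/l$, with $H_0=0$. Give $b_i$ the value $\max\{1-H_j/H_J,\,0\}$ at the grid points whose distance from $Q$ in the maximum norm is $jh$. For $1\le j\le J$ the $j$-th ring of cells around $Q$ has at most $8j$ cells, on which we may take $s=1/(jH_J)$. No other cell contributes. Since $H_J\ge\log(J+1)\ge\frac12|\log h|$, we get

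$$\|\nabla b_i\|^2\le\sum_{j=1}^J\frac{16j}{j^2H_J^2}=\frac{16}{H_J}\le\gamma_h .$$

The condition on the support follows from $(J+1)h\le2\sqrt h$. $\square$

## 3 Asymptotics under grid refinement

### 3.1 Overfitting in the data points

We begin with the rates for the functional and the residuals.

**Proposition 1.** *If $2\rho_h\le\delta$, then*

$$R(f_h)\le\lambda\sigma^2\gamma_h\qquad\text{and}\qquad |r|_2\le m\lambda\sigma\gamma_h .$$

*Proof.* For $z\in\mathbb R^m$ put $Bz=\sum_i z_ib_i$. The spikes vanish outside pairwise disjoint open cubes centred at the data points, so

$$(Bz)(x_i)=z_i,\qquad \|\nabla Bz\|^2\le\gamma_h|z|_2^2 .$$

With $z_i=y_i-\bar y$ the function $\bar y+Bz$ interpolates the data. Hence

$$\lambda\|\nabla f_h\|^2\le R(f_h)\le R(\bar y+Bz)\le\lambda\sigma^2\gamma_h. \tag{2}$$

Now take $v=Br$ in (1). This gives

$$|r|_2^2=m\lambda\,\langle\nabla f_h,\nabla Br\rangle\le m\lambda\cdot\sigma\gamma_h^{1/2}\cdot\gamma_h^{1/2}|r|_2 . \qquad\square$$

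As $\sigma^2\le m|y|_\infty^2$, the first bound is Proposition 4 of [3] for $d\ge3$. For $d=2$ it proves the estimate $R(f_h)\le Cm\lambda/|\log h|$ conjectured there, with $C=32|y|_\infty^2$. The second bound shows that every residual is $\mathcal O(h^{d-2})$ for $d\ge3$, with an explicit constant.

In [3] the constant in front of $h^{d-2}$ is expressed through kernel values, and we recover that form as well. Since $V_h$ is finite dimensional, for each $x\in\Omega$ there is a unique $k_x\in V_h$ of mean zero with

$$\langle\nabla k_x,\nabla v\rangle=v(x)-\bar v,\qquad v\in V_h. \tag{3}$$

In particular $k_x(x)=\|\nabla k_x\|^2$. We abbreviate $k_i=k_{x_i}$ and set $\kappa_h=\max_{i\ne j}|k_i(x_j)|$. As in [3] we separate diagonal from off-diagonal values. The linear system solved there is avoided by comparing only the largest residual with the smallest.

**Proposition 2.** *If $\rho_h\le1/4$, then*

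$$|r|_\infty\le 8m\big(\lambda|y|_\infty+\kappa_hR(f_h)^{1/2}\big)\gamma_h .$$

*Proof.* We have $\bar b_i\le(2\rho_h)^d\le\frac12$. So (3) with $v=b_i$ gives $\frac12\le\|\nabla k_i\|\gamma_h^{1/2}$, that is, $k_i(x_i)\ge1/(4\gamma_h)$.

We may assume $r\neq0$. The residuals sum to zero, so the largest one, $r_p$, is positive and the smallest one, $r_q$, is negative. Taking $v=k_p-k_q$ in (1) and using (3) we obtain

$$\frac{r_p-r_q}{4\gamma_h}-2\kappa_h|r|_1\le\sum_{i=1}^m r_i\big(k_p(x_i)-k_q(x_i)\big)=m\lambda\big(f_h(x_p)-f_h(x_q)\big)\le m\lambda(y_p-y_q).$$

The claim follows from $|r|_\infty\le r_p-r_q$ and $|r|_1\le\sqrt m\,|r|_2\le mR(f_h)^{1/2}$. $\square$

Let $d\ge3$ and $h\le1/8$, let $C$ be a bound for $R(f_h)$, and put $\kappa=\sup_h\kappa_h$. Proposition 2 then gives

$$|y_i-f_h(x_i)|\le 8d\,3^d\,m\big(\lambda|y|_\infty+\kappa C^{1/2}\big)h^{d-2}.$$

This is the inequality of Proposition 3 of [3], with the term $\kappa C^{1/2}m^{1/2}$ improved to $\kappa C^{1/2}$. We do not need to know that $\kappa$ is finite, because Proposition 1 already provides the rate.

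### 3.2 Behaviour between the data points

As in [3], the flattening of the fit comes from the energy bound and the Poincaré inequality $\|v-\bar v\|\le C_d\|\nabla v\|$. For pointwise statements we use the classical Sobolev–Poincaré inequality on the cube [4, Chapter 7],

$$\|v-\bar v\|_{L^p}\le C_d\|\nabla v\|,\qquad v\in H^1(\Omega),\quad p=\frac{2d}{d-2},\quad d\ge3. \tag{4}$$

**Proposition 3.** *If $2\rho_h\le\delta$, then $\|f_h-\bar f_h\|_{H^1}\le C_d\,\sigma\gamma_h^{1/2}$. For $d\ge3$ one also has $\|f_h-\bar y\|_{L^\infty}\le C_d\,\sigma$ for these $h$, and $f_h-\bar f_h\to0$ almost everywhere as $h=1/n\to0$.*

*Proof.* Let $u_h=f_h-\bar f_h$. The first bound follows from (2) and the Poincaré inequality. For $d\ge3$, (2) and (4) give

$$\int_\Omega|u_h|^p\,dx\le C_d\,\sigma^ph^d .$$

The right hand side is summable over $h=1/n$. Thus $\sum_n|u_{1/n}|^p$ is finite almost everywhere, and its terms tend to zero almost everywhere.

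By scaling and the equivalence of norms for multilinear polynomials on the unit cube,

$$h^d\|v\|_{L^\infty}^p\le C_d\int_\Omega|v|^p\,dx,\qquad v\in V_h. \tag{5}$$

Hence $\|u_h\|_{L^\infty}\le C_d\,\sigma$. Since the residuals sum to zero, $\bar y$ is the average of the values $f_h(x_i)$, and so $|f_h-\bar y|\le2\|u_h\|_{L^\infty}$. $\square$

This gives Proposition 5 of [3]. It also gives the uniform bound of their Lemma 4, obtained there for $d\ge4$ by a duality argument. In particular the means $\bar f_h$ are bounded for $d\ge3$. Every sequence of mesh sizes tending to zero therefore has a subsequence along which $f_h$ converges to a fixed constant, in $H^1$ and almost everywhere.

## 4 Sharpness of the results

The proof of the overfitting result is now complete. To see that it cannot be strengthened in the two respects mentioned in the introduction, we use the discrete Sobolev inequality. It is standard, see [1] for $d=2$, and we include the proof because the power of the logarithm matters.

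**Lemma 2.** *There is a constant $A$, depending only on $d$, such that $\|v-\bar v\|_{L^\infty}^2\le A\gamma_h^{-1}\|\nabla v\|^2$ for all $v\in V_h$.*

*Proof.* For $d\ge3$ combine (4) and (5). For $d=2$ the potential estimate [4, Lemma 7.16] on the unit square states that

$$|v(x)-\bar v|\le\int_\Omega\frac{|\nabla v(z)|_2}{|x-z|_2}\,dz$$

for almost every $x$. The disc $|x-z|_2<h$ contributes at most $2\pi h\|\nabla v\|_{L^\infty}$, which is at most $C_2\|\nabla v\|$ by scaling on a cell. By the Cauchy–Schwarz inequality the rest contributes at most $(2\pi\log(\sqrt2/h))^{1/2}\|\nabla v\|$. $\square$

### 4.1 Lower bounds

**Proposition 4.** *If $2\rho_h\le\delta$ and $m\lambda\gamma_h\le\frac12$, then*

$$R(f_h)\ge c_d\,\frac{\lambda\sigma^2}{m}\,\gamma_h\qquad\text{and}\qquad|r|_2\ge c_d\,\lambda\sigma\gamma_h .$$

*Proof.* We may assume $\sigma>0$. Since $\bar y$ is the best constant approximation to $y$, Proposition 1 and Lemma 2 give

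$$\sigma\le\Big(\sum_i(y_i-\bar f_h)^2\Big)^{1/2}\le|r|_2+\sqrt m\,\|f_h-\bar f_h\|_{L^\infty}\le\frac\sigma2+\Big(\frac{mA}{\gamma_h}\Big)^{1/2}\|\nabla f_h\| .$$

This proves the first bound with $c_d=1/(4A)$. The second follows from it, because (1) with $v=f_h$ yields

$$mR(f_h)=\sum_i r_iy_i=\sum_i r_i(y_i-\bar y)\le\sigma|r|_2 . \qquad\square$$

For fixed non-constant data, both $R(f_h)$ and the largest residual are thus of exact order $\gamma_h$. In two dimensions no bound $|r|_\infty\le K(1+|\log h|)^{-2}$ can then hold with a finite $K$ independent of $h$. The exponent $-2$ in [3] comes from taking the factor $1+|\log h|$ in the discrete Sobolev inequality to be tight, whereas by Lemma 2 its square root suffices. With the exponent $-1$, the two-dimensional estimate of [3] follows from Proposition 2.

### 4.2 Dependence of the constant on the grid

An informal calculation in [3] suggests that $f_h$ tends to $\bar y$ between the data points. However, the energy of a spike depends on the position of the data point within its cell, and this can prevent the means from converging at all.

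**Proposition 5.** *Let $d\ge3$, $m=2$ and $y=(1,-1)$. Fix $\lambda>0$ and a sequence of mesh sizes tending to zero. Every non-empty open set of pairs $(x_1,x_2)$ of distinct points contains a pair for which $\bar f_h$ does not converge along this sequence.*

*Proof.* Put $D=\|\nabla(k_1-k_2)\|^2$. Since $r_2=-r_1$, equations (1) and (3) give $f_h=\bar f_h+\frac{r_1}{2\lambda}(k_1-k_2)$. Inserting this into $f_h(x_1)=1-r_1=-f_h(x_2)$ and eliminating $r_1$ we find

$$\bar f_h=\frac{\|\nabla k_2\|^2-\|\nabla k_1\|^2}{D+4\lambda}.$$

For each $h$ this is a continuous function of $(x_1,x_2)$.

Suppose that it converges at every point of an open set $W$, and let $\eta=1/(200A)$. Then $W$ is the union over $j$ of the relatively closed sets on which $|\bar f_h-\bar f_{h'}|\le\eta$ for all $h,h'\le1/j$ in the sequence. By Baire's theorem one of these sets has an interior point. Using the continuity of one fixed $\bar f_{h'}$, we obtain an open box $U_1\times U_2$ and a number $\alpha$ such that $|\bar f_h-\alpha|\le2\eta$ on the box for all small $h$. Exchanging the two points changes the sign of $\bar f_h$, so we may assume $\alpha\ge0$.

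Fix $x_2\in U_2$ and consider, for $x_1\in U_1$,

$$F(x_1)=(\alpha-\bar f_h)(D+4\lambda)=(1+\alpha)\|\nabla k_1\|^2-2\alpha\langle\nabla k_1,\nabla k_2\rangle+(\alpha-1)\|\nabla k_2\|^2+4\lambda\alpha .$$

Lemma 2 with $v=k_x$ gives $\|\nabla k_x\|^2\le A/\gamma_h$. For small $h$ we therefore have $D+4\lambda\le8A/\gamma_h$ and $|F|\le16\eta A/\gamma_h$.

For small $h$ the set $U_1$ also contains a grid edge $[a,b]$, along which $x\mapsto k_x$ is affine. The hat function $\phi$ at $a$ satisfies $\langle\nabla(k_a-k_b),\nabla\phi\rangle=1$ and $\|\nabla\phi\|^2\le d\,2^dh^{d-2}\le\gamma_h$. Consequently

$$\frac1{2\gamma_h}\le\frac{1+\alpha}2\,\|\nabla(k_a-k_b)\|^2=F(a)+F(b)-2F\Big(\frac{a+b}2\Big)\le\frac{64\eta A}{\gamma_h},$$

which contradicts the choice of $\eta$. $\square$

For such a pair $f_h(x)$ diverges for almost every $x$, by Proposition 3. Convergence to a constant must therefore be understood after subtracting the mean, or along subsequences.

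## 5 Conclusions

The overfitting rate for the gradient penalty follows from one property of the discrete space: any vector $z$ of values can be interpolated with energy at most $\gamma_h|z|_2^2$. Applying this to the data and then to the residuals gives the order $h^{d-2}$ for $d\ge3$ and $1/|\log h|$ for $d=2$. Neither order can be improved.

The proof of Proposition 1 applies unchanged to every finite dimensional space of continuous $H^1$-functions which contains $V_h$. This includes the sparse grid space of level $L\ge d$ used in [3], with $h=2^{-\lfloor L/d\rfloor}$. The conclusion concerns the exact minimiser in that space. It does not cover the function produced by the combination technique, which need not satisfy the Galerkin equations there.
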